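# Delegation and Verification with False Alarms: An Exact Condition for the Quality Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Xiao, and Vishnoi showed that AI improves a rational worker's value to an institution when the worker's verification reliability exceeds a threshold, and not below it. Their theorem assumes institutional dominance, monotone detection, and a verifier who never rejects a correct output. We allow false alarms and let the worker choose both error rates at a posterior-separable cost. Quality can then fall as reliability rises among verifying workers, so the original monotonicity argument fails.

Under the other two assumptions, we prove that the threshold survives for all payoffs and all costs of confirming outputs if and only if the cost of refuting outputs satisfies a *margin condition*. The original model is the case of free refutation. When reliability measures speed and the refutation cost is smooth and strictly convex, the condition says that this cost has non-decreasing elasticity. It holds for optimal sequential testing of Brownian evidence and for Shannon information costs, where institutional dominance alone suffices. Without it, gains and losses can alternate infinitely often as reliability grows.

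## 1 Introduction

A person who checks an AI output can make two mistakes. A programmer may merge a faulty patch or rewrite a sound one. A physician may accept a wrong reading or overrule a right one. The reviewer decides how much evidence to collect before either decision, so both error rates respond to incentives.

Huang, Xiao, and Vishnoi [9] model the first mistake. Their worker chooses among manual work, pure delegation, and verified delegation, and *worker quality* is the institution's utility at that choice. Their Theorem 3.5 says that a single cutoff in verification reliability separates the workers whom AI improves from all others. The proof shows that, among delegating workers, quality is non-decreasing in reliability.

That intermediate statement fails with false alarms. A weak verifier may discard almost every AI output. A somewhat better one accepts more outputs and lets more errors through. This leads to the question of this paper: *for which verification technologies does one reliability threshold still decide whom AI improves?*

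**Related work.** The closest work is [9], from which we take the payoffs, the definition of quality, and two assumptions. Other recent models concern incentives for vigilance as AI becomes accurate [1, 15], shared verifier capacity [5], and the upkeep of verification skill [6]. Information costs are used in [2] to study machine-assisted decisions and in [10] to study the choice of a biased expert. We know of no earlier characterization of when the threshold of [9] survives false alarms.

Our tools come from costly information acquisition. Posterior-separable costs, their solution by supporting lines, and the local invariance of optimal posteriors are developed in [3, 7]. Lemma 3.10 is a version of the supporting-line argument. Morris and Strack [11] showed that Wald's sequential problem [14] has such a cost. It is also known that cheaper information leads to more informative choices; see [4, Section 6.2] and its references. Lemma 5.1 is a variant of that fact. A more informative test need not help an institution whose payoffs differ from the worker's, and this is the difficulty we address. Our elasticity condition resembles those used to sign changes in markups in demand theory [12].

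**Our contributions.** All statements about quality thresholds assume institutional dominance.

- For posterior-separable verification with monotone detection, we characterize the refutation costs for which a quality threshold exists under all payoffs and confirmation costs (Theorem 3.5). This contains the threshold conclusion of [9].
- For technologies whose unit costs are suitably ordered, we derive monotone detection and show that the margin condition makes the size of the gain monotone too (Theorem 3.6). This covers Brownian sequential testing and Shannon costs (Corollary 3.7).
- We show that quality itself need not be monotone (Proposition 3.8). Without the margin condition, the gain and loss regions within an interval can be any two disjoint open sets (Theorem 3.9).
- We extend the threshold to Gaussian signal detection with convex effort costs of non-decreasing elasticity. For sequential and Shannon verification, we show that a more accurate AI never turns a gain into a loss (Section 4).

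## 2 Model

**Action space and workflow.** The worker succeeds with probability $p_w$ at cost $C_w\ge0$, which decreases in execution efficiency $\beta$. The AI succeeds with probability $p_a\in(0,1)$ at cost $C_a\ge0$. With probability $d$ the worker delegates and applies a *test*. An output that passes is submitted. A flagged output is discarded, and the worker redoes the task independently. Write
$$x=\Pr[\text{flag}\mid\text{error}],\qquad e=1-x,\qquad y=\Pr[\text{pass}\mid\text{correct}],\qquad J=x+y-1 .$$
We describe a test by its *refutation strength* $a=J/x$ and *confirmation strength* $q=J/y$. A flag multiplies the odds of correctness by $1-a$, and a pass divides them by $1-q$. The worker chooses $(a,q)\in(0,1]\times[0,1]$, which gives
$$x=\frac{q}{a+q-aq},\qquad y=\frac{a}{a+q-aq},\qquad e=y(1-q). \tag{1}$$
Pure delegation is $q=0$. Tests with $a=1$ raise no false alarms.

**Verification cost.** A worker with reliability $\alpha>0$ pays
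$$y\,g_\alpha(q)+x\,h_\alpha(a). \tag{2}$$
The *confirmation cost* $g_\alpha$ and *refutation cost* $h_\alpha$ map $[0,1]$ to $[0,\infty]$. They are lower semicontinuous, vanish at $0$, and are pointwise non-increasing in $\alpha$. They need not be convex.

Every posterior-separable cost $\mathbb E H(\mu)-H(p_a)$ has the form (2). Here $H$ is convex and lower semicontinuous, and $\mu$ is the posterior probability of correctness. To see this, subtract from $H$ a supporting line at $p_a$. A flag has probability $x(1-p_aa)$ and a posterior determined by $a$. A pass has probability $y(1-(1-p_a)q)$ and a posterior determined by $q$.

**Worker utility.** Let $p$ be the overall success probability and "cost" the total expected cost. As in [9],
$$U_W=b_Wp-\ell_W(1-p)-\text{cost},\qquad U_I=b_Ip-\ell_I(1-p)-\xi\,\text{cost},$$
with nonnegative coefficients. Put $K_W=b_W+\ell_W$ and
$$A=p_a\big(K_W(1-p_w)+C_w\big),\qquad B=(1-p_a)(K_Wp_w-C_w).$$
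Relative to manual work, the worker gains $d\,(F_\alpha-C_a)$, where
$$F_\alpha(a,q)=R-y\,g_\alpha(q)-x\,h_\alpha(a),\qquad R=Ay-Be .$$
We call $G(\alpha)=\sup F_\alpha$ the *surplus*. Pure delegation has $F_\alpha=A-B$. Rules with $y\le e$ are worth at most $\max\{0,A-B\}$, so omitting the others loses nothing.

Ties go first to manual work and then to pure delegation. Thus a worker *delegates* if $G>C_a$, and *verifies* if also $G>A-B$. A verifying worker may use any optimal test $(a^\star,q^\star)$.

**Worker quality.** Let $Q(\alpha)$ be $U_I$ at the worker's action and $Q_0$ its value under manual work. Delegation lowers the success probability by
$$D=y\,\theta(q),\qquad \theta(q)=(1-p_a)p_w(1-q)-p_a(1-p_w).$$
Set $\lambda=b_I+\ell_I-\xi K_W$. Since $U_I-\xi U_W-\lambda p$ is constant, a delegating worker has
$$Q-Q_0=\xi(G-C_a)-\lambda D. \tag{3}$$
A worker is *improved*, *unchanged*, or *degraded* according to the sign of $Q-Q_0$.

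**Three technologies.**

1. *One-sided detection.* In [9], effort $s\in[0,1]$ costs $C_v(s)$ and detects an error with probability $\phi(s;\alpha)$. Take $h_\alpha=0$ and $g_\alpha(q)=C_v(\phi^{-1}(q;\alpha))$, with $g_\alpha=\infty$ above $\phi(1;\alpha)$. Then $F_\alpha=y[A-B(1-q)-g_\alpha(q)]$. A verifying worker maximizes $y$ by choosing $a=1$, so $x=q=\phi(s;\alpha)$. This is the model of [9].
2. *Sequential verification.* The worker watches a Brownian motion with variance rate $2\alpha$. Its drift is $\alpha$ if the output is correct and $-\alpha$ otherwise. Watching costs one per unit time, and any stopping and decision rule is allowed.
3. *Shannon verification* [13]. Any signal is available, at cost $1/\alpha$ times its mutual information with correctness.

Section 5.5 reduces the last two to (2).

## 3 Theoretical results

**Characterization of worker action.** The three workflow regimes persist. Let $\Delta(\beta)=A-B-C_a$.

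**Theorem 3.1 (Worker optimal action).** *An optimal action exists. The sets of delegating workers and of verifying workers are upward closed in $\alpha$. There are functions $\psi_0$, non-decreasing, and $\psi_1$, non-increasing, with values in $[0,\infty]$, such that:*

- *if $\Delta(\beta)\le0$, the worker works manually for $\alpha<\psi_0(\beta)$ and verifies for $\alpha>\psi_0(\beta)$;*
- *if $\Delta(\beta)>0$, the worker delegates purely for $\alpha<\psi_1(\beta)$ and verifies for $\alpha>\psi_1(\beta)$.*

**Worker quality under AI assistance.** From now on $\beta$ is fixed. Under one-sided detection, the next two assumptions follow from Assumptions 3.2 and 3.3 of [9].

**Assumption 3.2 (Institutional dominance).** $\lambda>0$.

**Assumption 3.3 (Monotone detection).** Among delegating workers, $q^\star$ is non-decreasing in $\alpha$.

Our condition concerns refutation alone. Suppose refutation strength were rewarded at a price $u>0$. The best profit would be
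$$L_\alpha(u)=\max_{a\in[0,1]}\{ua-h_\alpha(a)\}.$$
If $L_\alpha(u)>0$ and $a$ is a maximizer, we call the profit per unit, $\sigma=L_\alpha(u)/a$, a *margin at* $(\alpha,u)$.

**Definition 3.4 (Margin condition).** Whenever $\alpha_1<\alpha_2$ and $u_1\le u_2$, every margin at $(\alpha_1,u_1)$ is at most every margin at $(\alpha_2,u_2)$.

**Theorem 3.5 (Exact condition for a quality threshold).** *Fix $p_a$ and the refutation costs $(h_\alpha)$. The following are equivalent.*

*(a) The margin condition holds.*

*(b) For all confirmation costs, remaining parameters, and optimal actions satisfying Assumptions 3.2 and 3.3, the set of improved workers is upward closed in $\alpha$.*

*Under (a) and the two assumptions, the sign of $Q-Q_0$ is non-decreasing among delegating workers. Hence, if delegation begins at $\psi_d$, there are cutoffs $\psi_d\le\psi_-\le\psi\le\infty$ such that:*

- ***(Improved)*** *$Q>Q_0$ if $\alpha>\psi$;*
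- ***(Unchanged)*** *$Q=Q_0$ if $\alpha<\psi_d$ or $\psi_-<\alpha<\psi$;*
- ***(Degraded)*** *$Q<Q_0$ if $\psi_d<\alpha<\psi_-$.*

When $h_\alpha=0$ the margin is $u$, so (a) holds and we recover the threshold of [9]. Remark 5.3 explains why we allow an unchanged interval and do not assert continuity in $\beta$.

Next we consider qualification at a standard $\tau$. Call a technology *ordered* if, for all $\alpha_1<\alpha_2$, on $(0,1]$,
$$g_{\alpha_1}(q)=g_{\alpha_2}(q)+q\,\delta_g(q),\qquad h_{\alpha_1}(a)=h_{\alpha_2}(a)+a\,\delta_h(a),$$
where $\delta_g>0$ and $\delta_h\ge0$ are non-decreasing and may be infinite. In words, the better worker's advantage in unit cost grows with the strength of the evidence.

**Theorem 3.6 (Workers upgraded).** *Suppose the margin condition and Assumptions 3.2 and 3.3 hold, and $a^\star$ is non-decreasing among verifying workers. Then $\max\{Q,Q_0\}$ is non-decreasing in $\alpha$. In particular, for every $\tau\ge Q_0$, the set $\{\alpha:Q>\tau\}$ is upward closed. For an ordered technology, the hypotheses on $q^\star$ and $a^\star$ hold automatically.*

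Call a convex refutation cost $h$ *regular* if it is finite, strictly convex, and continuously differentiable on $[0,1)$. Its *elasticity* is $\eta(a)=ah'(a)/h(a)$.

**Corollary 3.7 (Reliability as speed).** *Fix a regular $h$. Consider the technologies $h_\alpha=h/\alpha$, $g_\alpha=g/\alpha$, with $g$ convex and positive on $(0,1]$.*

1. *The margin condition holds if and only if $\eta$ is non-decreasing on $(0,1)$.*
2. *In that case, Assumption 3.2 alone gives the three regimes of Theorem 3.5 and the conclusion of Theorem 3.6. If $\xi>0$, at most one verifying worker is unchanged.*
3. *Sequential and Shannon verification are of this form and have non-decreasing $\eta$.*

**Limits of the threshold structure.** These results cannot be obtained by showing that quality is monotone.

**Proposition 3.8 (A better verifier can be worse).** *Consider sequential verification with $p_w=1$, $C_a=0$, $0<A<B$, $\xi>0$, and $\lambda>0$. Then $0<\psi_0<\psi<\infty$, and $Q$ tends to $Q_0$ from strictly below as $\alpha\downarrow\psi_0$. Thus $Q$ is not monotone among verifying workers.*

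For $\tau$ slightly below $Q_0$, the downgraded workers in this example form a nonempty set bounded away from $\psi_0$. So the description of compliance *loss* in [9, Theorem 3.6] does not extend to false alarms.

**Theorem 3.9 (Arbitrary patterns).** *Let $O_+,O_-\subseteq(1,2)$ be disjoint open sets. There is an instance satisfying Assumptions 3.2 and 3.3, with $g_\alpha=g/\alpha$ convex and $h_\alpha=h/\alpha$ smooth and strictly convex, in which the improved and degraded workers in $(1,2)$ are exactly $O_+$ and $O_-$.*

### 3.1 Overview of the proofs

The miss probability $e$ can rise with reliability. We show that it cannot rise proportionally faster than the surplus $G$, and that this controls the sign of (3).

The first step separates confirmation from refutation by a price. For a real number $\Gamma$ and $q>0$, define
$$\Psi_\alpha(q;\Gamma)=\frac{A-(B+\Gamma)(1-q)-g_\alpha(q)}{q}.$$

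**Lemma 3.10 (Shadow price).** *For a verifying worker, there is $u>0$ such that*
$$u=\max_{q\in(0,1]}\Psi_\alpha(q;G)=\min_{a\in(0,1]}\frac{h_\alpha(a)+G}{a},$$
*with the extrema attained at $q^\star$ and $a^\star$. Moreover $G=L_\alpha(u)$, and $\sigma=G/a^\star$ is a margin at $(\alpha,u)$. If $q^\star<1$ and $\omega=q^\star/(1-q^\star)$, then*
$$\frac1e=1+\frac{\omega}{a^\star},\qquad \frac Ge=G+\omega\sigma. \tag{4}$$

Below, subscripts $1$ and $2$ refer to two delegating workers with $\alpha_1<\alpha_2$, so $0<G_1\le G_2$.

**Lemma 3.11 (Missed errors per unit of surplus).** *If the margin condition holds and $q_1\le q_2$, then $e_2/G_2\le e_1/G_1$.*

This is the main step. The shadow price can move in either direction. If it rises, both terms of $G+\omega\sigma$ weakly rise. If it falls, the gain in $G$ covers any loss in $\omega\sigma$.

**Lemma 3.12 (From surplus to quality).** *Suppose $\lambda>0$, $q_1\le q_2$, and $e_2/G_2\le e_1/G_1$. Then $\operatorname{sign}(Q_1-Q_0)\le\operatorname{sign}(Q_2-Q_0)$. If also $R_1\le R_2$, then $\max\{Q_1,Q_0\}\le\max\{Q_2,Q_0\}$.*

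For the converse in Theorem 3.5, we choose confirmation costs that produce two prescribed shadow prices and a large $\omega$. By (4), a fall in the margin then forces a fall in $G/e$.

## 4 Interventions and model extensions

### 4.1 Improving the AI

**Proposition 4.1 (Gains survive better AI).** *Consider sequential or Shannon verification under Assumption 3.2. With all other parameters fixed, $\max\{Q,Q_0\}$ is non-decreasing in $p_a$.*

Together with Corollary 3.7, this shows that the improved region is upward closed jointly in $(\alpha,p_a)$ for these two technologies.

### 4.2 Fixed effort with Gaussian evidence

The ratio $e/G$ is also useful outside (2). In the signal detection model [8], effort $s\in[0,1]$ costs $C_v(s)$ and yields a normal signal of unit variance. Its mean is $\sqrt{\alpha s}$ for a correct output and $0$ for an error. The worker chooses $s$ and an acceptance rule.

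**Proposition 4.2 (Gaussian verification).** *Assume $A,B,\lambda>0$. Let $C_v$ be convex, continuously differentiable, and positive on $(0,1]$, with $C_v(0)=0$ and $sC_v'(s)/C_v(s)$ non-decreasing. Then the three regimes of Theorem 3.5 hold, and $\max\{Q,Q_0\}$ is non-decreasing in $\alpha$.*

The costs $C_v(s)=s$ and $C_v(s)=s+s^2/2$ used in [9] both qualify.

## 5 Omitted proofs from Sections 3 and 4

### 5.1 Proofs of Theorem 3.1 and Lemma 3.10

*Theorem 3.1.* Since $e=y-J$ and $J\le\min\{a,q\}$,
$$F_\alpha\le y(A-B)+BJ\le\max\{0,A-B\}+|B|\min\{a,q\}.$$
If $G>\max\{C_a,A-B\}$, a maximizing sequence therefore stays away from $a=0$ and $q=0$. Upper semicontinuity gives a maximizer. Otherwise manual work or pure delegation is optimal.

The function $G$ is non-decreasing in $\alpha$. The regimes follow with $\psi_0=\inf\{\alpha:G>C_a\}$ and $\psi_1=\inf\{\alpha:G>A-B\}$. The coefficient of $C_w$ in $F_\alpha$ is $p_ay+(1-p_a)e\in[0,1]$, and its coefficient in $A-B$ is $1$. Hence $G$ is non-increasing in $\beta$, while $G-(A-B)$ is non-decreasing. This gives the monotonicity of $\psi_0$ and $\psi_1$. ∎

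*Lemma 3.10.* Use $1=x+y(1-q)$ and $J=xa=yq$. For $a,q>0$ and any $\Gamma$,
$$F_\alpha(a,q)-\Gamma=J\left[\Psi_\alpha(q;\Gamma)-\frac{h_\alpha(a)+\Gamma}{a}\right]. \tag{5}$$
For $\Gamma=G>0$, the bracket is nonpositive everywhere and zero at $(a^\star,q^\star)$. This gives $u$ and both extrema. It follows that $ua-h_\alpha(a)\le G$, with equality at $a^\star$. Finally, (1) gives $x/e=\omega/a^\star$, which yields (4). ∎

### 5.2 Proofs of Lemmas 3.11 and 3.12

*Lemma 3.11.* The claim is immediate if $e_2\le e_1$. Otherwise $e_1<1$ and $e_2>0$, so $0<q_1\le q_2<1$ and both workers verify. Put $z=\max\{u_1-u_2,0\}$. We claim that
$$G_2\ge G_1+\omega_1z,\qquad \sigma_2\ge\sigma_1-z. \tag{6}$$

For the first inequality, $g_{\alpha_2}\le g_{\alpha_1}$ gives
$$u_2\ge\Psi_{\alpha_2}(q_1;G_2)\ge\Psi_{\alpha_1}(q_1;G_1)-\frac{G_2-G_1}{\omega_1}=u_1-\frac{G_2-G_1}{\omega_1}.$$
Combine this with $G_2\ge G_1$.

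The second inequality is the margin condition when $u_1\le u_2$. Suppose $u_1>u_2$, and let $a'$ attain $L_{\alpha_2}(u_1)$. Adding the optimality inequalities for $a'$ and $a_2$ gives $a'\ge a_2$. Also $L_{\alpha_2}(u_1)\le L_{\alpha_2}(u_2)+za'=G_2+za'$. The margin condition at the common price $u_1$ now gives
$$\sigma_1\le\frac{L_{\alpha_2}(u_1)}{a'}\le\frac{G_2}{a'}+z\le\sigma_2+z .$$

By (4), (6), and $\omega_2\ge\omega_1$,
$$\frac{G_2}{e_2}\ge G_2+\omega_1\sigma_2\ge(G_1+\omega_1z)+\omega_1(\sigma_1-z)=\frac{G_1}{e_1}.\qquad ∎$$

*Lemma 3.12.* First suppose $D_2\ge0$. Since $\theta$ is non-increasing, $D_1\ge0$. We claim $D_2/G_2\le D_1/G_1$. This is clear if $D_2=0$. Otherwise $q_1\le q_2<1$ and
$$\frac DG=\frac eG\left[(1-p_a)p_w-\frac{p_a(1-p_w)}{1-q}\right].$$
Both factors are positive and are no larger for worker 2, which proves the claim. Hence
$$\frac{Q-Q_0}{G}=\xi\Big(1-\frac{C_a}G\Big)-\lambda\frac DG \tag{7}$$
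is at least as large for worker 2. Since $G_2\ge G_1>0$, both conclusions follow.

Now suppose $D_2<0$. Worker 2 is improved by (3), which proves the first conclusion. For the second, it suffices to show $D_2\le D_1$, and we may assume $D_1<0$. The definitions of $A$ and $B$ give
$$\frac{R}{-D}=K_W+C_w\,\frac{p_a+(1-p_a)(1-q)}{-\theta(q)} .$$
This ratio is positive for both workers because $R\ge G>0$. It is non-increasing in $q$ where $\theta<0$. So $R_2\ge R_1$ implies $-D_2\ge-D_1$. ∎

This last proof does not use the form (2) of the verification cost.

### 5.3 Proof of Theorem 3.5: Exact condition

Under (a), Lemmas 3.11 and 3.12 make the sign of $Q-Q_0$ non-decreasing among delegating workers. These workers form an upward closed set, and all others are unchanged. This gives (b) and the three regimes.

Conversely, suppose (a) fails. There are $\alpha_1<\alpha_2$, prices $u_1\le u_2$, and maximizers $a_i$ such that $\Gamma_i:=L_{\alpha_i}(u_i)>0$ and $\Gamma_2/a_2<\Gamma_1/a_1$.

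*Step 1: unique maximizers.* Each $L_{\alpha_i}$ is finite and convex, and every maximizer is a subgradient. Decrease $u_1$ slightly and increase $u_2$ slightly, to points of differentiability. The maximizers become unique, $a_1$ does not increase, and $a_2$ does not decrease. By continuity of $L_{\alpha_i}$, the violation persists. We now have $u_1<u_2$ and $0<\Gamma_1\le\Gamma_2$.

*Step 2: the instance.* Choose $\omega$ so large that
$$\Gamma_2+\omega\Gamma_2/a_2<\Gamma_1+\omega\Gamma_1/a_1, \tag{8}$$
and put $\bar q=\omega/(1+\omega)$. For large $M$, the numbers $\gamma_i=M-u_i-\Gamma_i/\omega$ satisfy $\gamma_1>\gamma_2>0$. Take a positive decreasing function $\gamma$ with $\gamma(\alpha_i)=\gamma_i$. Let $g_\alpha(q)=\gamma(\alpha)q$ for $q\le\bar q$, and $g_\alpha(q)=\infty$ otherwise. Set
$$p_w=1,\quad C_a=\ell_W=0,\quad C_w=\frac M{p_a},\quad b_W=C_w+\frac M{1-p_a},\quad \xi=1. \tag{9}$$
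Then $A=B=M$, and every delegating worker verifies. For $\Gamma>0$ and $q\le\bar q$,
$$\Psi_\alpha(q;\Gamma)=M+\Gamma-\gamma(\alpha)-\Gamma/q$$
is strictly increasing in $q$. By Lemma 3.10, all delegating workers choose $\bar q$. So Assumption 3.3 holds.

*Step 3: the reversal.* Our choice of $\gamma_i$ gives $\Psi_{\alpha_i}(\bar q;\Gamma_i)=u_i$. Also $(h_{\alpha_i}(a)+\Gamma_i)/a\ge u_i$, with equality only at $a_i$. By (5), worker $i$ has the unique optimal test $(a_i,\bar q)$, and $G_i=\Gamma_i$. By (4) and (8), $G_2/e_2<G_1/e_1$.

Here $Q-Q_0=G-\lambda(1-p_a)e$. Choose $b_I+\ell_I$ so that $\lambda(1-p_a)$ lies strictly between the two ratios. Then Assumption 3.2 holds, worker 1 is improved, and the more reliable worker 2 is degraded. So (b) fails. ∎

### 5.4 Proof of Theorem 3.6: Workers upgraded

By Lemmas 3.11 and 3.12, it suffices to show $R_1\le R_2$. If worker 1 delegates purely, then $R_1=G_1\le G_2\le R_2$. Otherwise both verify. Consider
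$$R(a,q)=\frac{a\,(A-B(1-q))}{a+q-aq}.$$
The function $R(a_1,\cdot)$ is linear-fractional with no pole on $[0,1]$, hence monotone. It is increasing because $R(a_1,q_1)\ge G_1>A-B=R(a_1,0)$. Where it is positive, $R$ is also non-decreasing in $a$. Therefore $R_1\le R(a_1,q_2)\le R_2$. The next lemma completes the proof. ∎

**Lemma 5.1.** *For an ordered technology, if worker 1 verifies, then $G_1<G_2$, $q_1\le q_2$, and $a_1\le a_2$.*

*Proof.* Worker 2 can use worker 1's test at strictly lower cost, so $G_2>G_1$. Suppose $q_2<q_1$. Since $\delta_g(q_2)\le\delta_g(q_1)<\infty$, both confirmation costs are finite at both points. The difference
$$\Psi_{\alpha_2}(q;G_2)-\Psi_{\alpha_1}(q;G_1)=\delta_g(q)-(G_2-G_1)\frac{1-q}q$$
is strictly larger at $q_1$ than at $q_2$. This contradicts the two maximizations in Lemma 3.10.

Likewise, the two functions minimized in that lemma differ by $(G_2-G_1)/a-\delta_h(a)$, which is strictly decreasing. This rules out $a_2<a_1$. ∎

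### 5.5 Proof of Corollary 3.7: Reliability as speed

*Part 1.* Put $v=\alpha u$. The maximizer $a(v)$ of $va-h(a)$ is unique, continuous, and non-decreasing. Where $a(v)>0$, the margin is
$$\sigma=u\Big(1-\frac1{E(v)}\Big),\qquad E(v)=\frac{v\,a(v)}{h(a(v))}>1 .$$
While $0<a(v)<1$, we have $v=h'(a(v))$, so $E(v)=\eta(a(v))$. Every $a\in(0,1)$ arises in this way. Once $a(v)=1$, $E(v)=v/h(1)$ is increasing. Hence $E$ is non-decreasing exactly when $\eta$ is.

If $E$ is non-decreasing, so is $\sigma$ in both $\alpha$ and $u$. Conversely, the margin condition at $u=1$ makes $E$ non-decreasing.

*Part 2.* By convexity, $g(q)/q$ and $h(a)/a$ are non-decreasing. So the technology is ordered, and Theorems 3.5 and 3.6 apply. The claim about unchanged workers follows from Lemma 5.1 and the next lemma.

**Lemma 5.2.** *Let $h_\alpha=h/\alpha$, where $h$ is zero or is regular with non-decreasing elasticity. Suppose $\xi,\lambda>0$, $q_1\le q_2$, and $G_1<G_2$. Then the two workers are not both unchanged.*

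*Proof.* Suppose they are. Then $D_1,D_2>0$ by (3). Lemma 3.11 and the argument for (7) force $e_2/G_2=e_1/G_1$. Hence $e_2>e_1$, both workers verify, and $a_2>a_1$ by (4). For $h=0$ this is impossible, since $a_1=a_2=1$.

For regular $h$, equality must hold in both parts of (6). The first gives $u_1>u_2$. The second gives $u_1-\sigma_1=u_2-\sigma_2$, that is, $u_1/E(v_1)=u_2/E(v_2)$. But $a_2>a_1$ implies $v_2>v_1$, so $E(v_2)\ge E(v_1)$ and $u_2\ge u_1$. This is a contradiction. ∎

*Part 3.* Let $\Lambda$ be the likelihood ratio of the evidence, correct against erroneous. Let $\mathbb E_1$ and $\mathbb E_0$ be the corresponding conditional expectations. Both technologies cost $\mathbb E_0f(\Lambda)/\alpha$ for a strictly convex $f$ with $f(1)=f'(1)=0$. For Shannon verification, the definition of mutual information gives
$$f(t)=p_at\log t-(1-p_a+p_at)\log(1-p_a+p_at).$$
For sequential verification we recall the reduction of [11]. The observed process $Z$ is the log-likelihood ratio. A stopping time $T$ of finite mean satisfies $\mathbb E_1Z_T=\alpha\mathbb E_1T$, $\mathbb E_0Z_T=-\alpha\mathbb E_0T$, and $\mathbb E_0\Lambda=1$. Thus
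$$f(t)=(1-p_a)(t-1-\log t)+p_a(t\log t-t+1).$$

Apply Jensen's inequality conditionally on the final decision. A procedure implementing $(a,q)$ costs at least $(xh(a)+yg(q))/\alpha$, where
$$h(a)=f(1-a),\qquad g(q)=(1-q)f\big(1/(1-q)\big),$$
with limits at the endpoints. The binary signal attains this bound in the Shannon case. In the sequential case it is attained, when finite, by stopping as the likelihood ratio leaves $(1-a,1/(1-q))$.

The function $g$ is a perspective of $f$, so it is convex, and it is positive for $q>0$. Expanding $h$ gives
$$h_{\rm seq}(a)=\sum_{k\ge2}\Big(\frac{1-p_a}k+\frac{p_a}{k(k-1)}\Big)a^k,\qquad h_{\rm Sh}(a)=\sum_{k\ge2}\frac{p_a-p_a^k}{k(k-1)}\,a^k .$$
Both have positive coefficients $c_k$ and are regular. The elasticity $\eta(a)$ is the mean of $k$ under weights proportional to $c_ka^k$, and $a\eta'(a)$ is its variance. Hence $\eta'\ge0$. ∎

**Remark 5.3 (Comparison with the original statement).** In the model of [9], $G$ is strictly increasing among verifying workers. So, for $\xi>0$, Lemma 5.2 recovers uniqueness of the unchanged verifying worker.

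Their Theorem 3.5 also states that $\psi$ is continuous in $\beta$, which needs a further restriction. Take the parameters of their Figure 2, but with $\xi=1$. Near $\beta=0.48$, every worker with $\alpha<0.18$ delegates purely and has $Q-Q_0=2.4-5\beta$. So $\psi$ jumps from $0$ to at least $0.18$. At $\beta=0.48$, a whole interval of delegating workers is unchanged.

### 5.6 Proofs of Proposition 3.8 and Theorem 3.9

*Proposition 3.8.* Here $h(a)/a$ is strictly increasing with limit $0$ at $0$, and $g(q)\to\infty$ as $q\to1$. By (5) with $\Gamma=0$, we have $G>0$ exactly when $A-B(1-q)>g(q)/\alpha$ for some $q$. Every such $q$, including the optimal one, satisfies
$$q>1-A/B,\qquad g(q)<\alpha A. \tag{10}$$
Hence $0<\psi_0<\infty$. The function $\max\{G,0\}$ is finite and convex in $1/\alpha$, so it is continuous. Thus $G\to0$ as $\alpha\downarrow\psi_0$.

In this limit, $G=L_\alpha(u)\ge L_{\psi_0}(u)$ forces $u\to0$. Then $h(a^\star)/a^\star\le\alpha u$ forces $a^\star\to0$. By (10), $\omega$ stays bounded and bounded away from zero. So (4) gives $e\to0$ and $G/e\le G+\omega u\to0$. Consequently
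$$Q-Q_0=e\big(\xi G/e-\lambda(1-p_a)\big)$$
is eventually negative and tends to zero.

As $\alpha\to\infty$, $G\to A$, and $G\le A-Be$ gives $e\to0$. Thus $Q-Q_0\to\xi A>0$. ∎

*Theorem 3.9.* Choose a smooth $\zeta:\mathbb R\to\mathbb R$ that is positive exactly on $O_+$ and negative exactly on $O_-$. Put
$$V(\alpha)=\frac{\alpha^2}{16}\exp\Big(-\varepsilon\int_0^\alpha\frac{\zeta(t)}t\,dt\Big).$$
For small $\varepsilon>0$, we have $V''\ge1/16$ on $[0,\infty)$ and $V'(2)<1/2$. Its conjugate $k(t)=\max_{\alpha\ge0}\{\alpha t-V(\alpha)\}$ is smooth and nonnegative on $[0,\infty)$, with $k(0)=0$ and $k''>0$. Define
$$h(a)=(1+a)\,k\Big(\frac a{1+a}\Big),\qquad\text{so that}\qquad h''(a)=\frac{k''(a/(1+a))}{(1+a)^3}>0 .$$
Let $g=0$ on $[0,1/2]$ and $g=\infty$ otherwise. Use (9) with $M=1$, and take $\lambda(1-p_a)=1/2$.

As in Section 5.3, every delegating worker chooses $q=1/2$, so Assumption 3.3 holds. For this $q$, we have $e=a/(1+a)\in(0,1/2]$, $y=2e$, and $F_\alpha=e-k(e)/\alpha$. For $\alpha\in(1,2)$, conjugacy gives $G=V(\alpha)/\alpha>0$ and $e=V'(\alpha)=(2-\varepsilon\zeta(\alpha))G$. Hence
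$$Q-Q_0=G-e/2=\varepsilon\,\zeta(\alpha)\,G/2 .\qquad ∎$$

### 5.7 Proofs of Propositions 4.1 and 4.2

*Proposition 4.1.* Both costs equal $(\mathbb EH(\mu)-H(p_a))/\alpha$ for a strictly convex $H$ that does not depend on $p_a$. For Shannon verification, $H$ is negative entropy. For sequential verification, $\alpha\mathbb ET=\mathbb E[(2\mu-1)Z_T]$ gives $H(\mu)=(2\mu-1)\log\frac\mu{1-\mu}$.

Accepting at posterior $\mu$ gains $w(\mu)=K_W(\mu-p_w)+C_w$ over redoing the task. If $w$ does not change sign on $(0,1)$, nobody verifies, and the claim follows from (3).

Otherwise, the worker chooses a distribution of posteriors with mean $p_a$ to maximize the expectation of $\max\{w,0\}-H/\alpha$. This function is strictly concave on each side of one convex kink. Its concave envelope therefore exceeds it on one interval $(\mu_0,\mu_1)$ around the kink and is affine there. For $p_a\le\mu_0$ the worker works manually. For $p_a\in(\mu_0,\mu_1)$ the optimal test has posteriors $\mu_0$ and $\mu_1$. For $p_a\ge\mu_1$ the optimal test accepts immediately.

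For $p_a>\mu_0$, the acceptance probability is thus $P=\min\{1,(p_a-\mu_0)/(\mu_1-\mu_0)\}$. On $[\mu_0,\mu_1]$, $G$ is an affine function plus $H(p_a)/\alpha$, so it is convex, and it vanishes at $\mu_0$. From $\mu_1$ onward, $G=w(p_a)$. Hence $P$, $G/P$, and $G$ are non-decreasing in $p_a$. For a delegating worker,
$$\frac{Q-Q_0}P=\xi\Big(1-\frac{C_a}G\Big)\frac GP+\lambda\big(\max\{\mu_1,p_a\}-p_w\big)$$
is therefore non-decreasing. Multiplying its positive part by $P$ proves the claim. ∎

*Proposition 4.2.* The surplus $G$ is non-decreasing in $\alpha$, so it suffices to check the hypotheses of Lemma 3.12, with $q=1-e/y$. They are immediate if worker 1 delegates purely. Assume both workers verify.

Put $r=\sqrt{\alpha s}$ and $\kappa=\log(B/A)$. Let $N$ and $n$ be the standard normal distribution function and density. The optimal rule accepts signals above $r/2+\kappa/r$, so
$$e(r)=N(-r/2-\kappa/r),\qquad R'(r)=B\,n(r/2+\kappa/r)>0 .$$
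Worker 2 has the larger feasible range of $r$, and $C_v(r^2/\alpha_1)-C_v(r^2/\alpha_2)$ is strictly increasing in $r$. Adding the optimality inequalities rules out $r_2<r_1$. Hence $R_1\le R_2$.

If $e_2\le e_1$, then both $G/e$ and $R/e=A/(1-q)-B$ are at least as large for worker 2, and we are done.

If $e_2>e_1$, then $\kappa>0$, because $e(r)$ is decreasing when $\kappa\le0$. So $e(0+)=R(0+)=0$. The ratio $e'/R'=(\kappa/r^2-1/2)/B$ is decreasing, and so is its running weighted average $e/R$. Thus $R_1/e_1\le R_2/e_2$ and $q_1\le q_2$. Since $G/e=(R/e)(1-C_v/R)$, it remains to show
$$C_v(s_2)/R_2\le C_v(s_1)/R_1 .$$
This is clear if $s_2\le s_1$. Otherwise $0<s_1<s_2\le1$. Write $\rho=sC_v'/C_v$ and $\chi=rR'/R$. The first-order conditions give $C_v/R=\chi/(2\rho)$ for worker 1 and $C_v/R\le\chi/(2\rho)$ for worker 2. By hypothesis $\rho$ is non-decreasing. Finally, $\chi$ is decreasing because
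$$\frac1{\chi(r)}=\int_0^1\frac{R'(tr)}{R'(r)}\,dt=\int_0^1\exp\Big(\frac{r^2(1-t^2)}8-\frac{\kappa^2(t^{-2}-1)}{2r^2}\Big)dt$$
is increasing in $r$. ∎

## 6 Conclusions, limitations, and future work

With false alarms, a more reliable verifier can be less valuable to the institution. Under institutional dominance and monotone detection, the margin condition identifies exactly the refutation costs for which the workers improved by AI are nevertheless always separated from the rest by one threshold.

The characterization is uniform over payoffs and confirmation costs, so a particular instance may have a threshold even when the condition fails. It is confined to costs of the form (2); for Gaussian evidence we prove only sufficiency. The model has binary correctness and one AI attempt per task. It remains open whether quality under sequential verification has a single valley, which would make the downgraded workers an interval.

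## References

[1] H. Bastani and G. Cachon. The human-AI contracting paradox. Working paper, 2025.

[2] T. Boyacı, C. Canyakmaz, and F. de Véricourt. Human and machine: The impact of machine input on decision making under cognitive limitations. *Management Science*, 2024.

[3] A. Caplin, M. Dean, and J. Leahy. Rationally inattentive behavior: Characterizing and generalizing Shannon entropy. *Journal of Political Economy*, 2022.

[4] G. Curello and L. Sinander. The comparative statics of persuasion. arXiv:2204.07474.

[5] T. Dai and J. M. Swaminathan. Autonomy levels of AI in business operations. arXiv:2612.25861.

[6] L. Gan and E. Gan. Maintaining human verification capacity under automation. arXiv:2609.38459.

[7] M. Gentzkow and E. Kamenica. Costly persuasion. *American Economic Review: Papers & Proceedings*, 2014.

[8] D. M. Green and J. A. Swets. *Signal Detection Theory and Psychophysics*. Wiley, 1966.

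[9] L. Huang, W. Xiao, and N. K. Vishnoi. Delegation and verification under AI. *ICML*, 2026. arXiv:2603.02961.

[10] P. Ilinov, A. Matveenko, M. Senkov, and E. Starkov. Optimally biased expertise. arXiv:2209.13689.

[11] S. Morris and P. Strack. The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper, 2019.

[12] M. Mrázová and J. P. Neary. Not so demanding: Demand structure and firm behavior. *American Economic Review*, 2017.

[13] C. A. Sims. Implications of rational inattention. *Journal of Monetary Economics*, 2003.

[14] A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 1945.

[15] Q. Yin, Z. Su, and S. Li. Overcoming the incentive collapse paradox. arXiv:2603.27049.
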